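# The complexity of the robust mean absolute deviation problem on networks with multi-parameter linear vertex weights and edge lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**. Two earlier papers [3, 19] gave polynomial algorithms for the minmax regret mean absolute deviation location problem on networks with known edge lengths and node weights that are linear in one uncertain parameter. We determine what happens when both restrictions are removed. Each parameter ranges over its own interval; $k$ parameters act linearly on lengths and weights, and any number of further parameters act linearly on weights only. For rational input of size $I$ and a network of treewidth $\tau$, we solve the problem exactly in $I^{O(1+k\log(\tau+1))}$ time. In particular, the problem with known lengths and independent interval weights is polynomial on all networks. Under the Exponential Time Hypothesis (ETH), this exponent is the best possible for computing the optimal value, up to a constant factor independent of $k$ and $\tau$, even for planar networks with constant weights. On general networks, one length parameter gives a problem that is quasi-polynomial but, under ETH, neither polynomial nor NP-hard. The algorithm also applies to the variance and median objectives, and so do the lower bounds when $\tau\ge 2$.

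**Key words:** minmax regret, equitable location, uncertain edge lengths, treewidth, parametric shortest paths.

# 1 Introduction

A minmax regret location is one whose worst-case loss, relative to the best location for the realized data, is as small as possible [18]. For single-facility problems on networks, the difficulty is known to depend on which data are uncertain. With interval node weights, the median problem is polynomial on general networks [2]. With interval edge lengths it remains polynomial on trees [9], but becomes strongly NP-hard on general networks [1]. The hardness result gives every edge its own uncertain parameter. It says nothing about travel times that are driven by a few common factors, such as weather or the level of congestion.

Much less is known for objectives that measure equity. A standard one is the mean absolute deviation (MAD) of the customers' distances from their average [6, 21]. It is nonlinear in the weights, so one cannot simply restrict attention to extreme scenarios. Lopez-de-los-Mozos et al. [19] showed that its minmax regret version is polynomial if the lengths are known and all weights are linear in a single parameter. Averbakh, Berman and Leal [3] reduced the running time to $O(m^2n^3(\log^* n)^2\log n)$ for a network with $n$ nodes and $m$ edges. Both papers subdivide the space of locations and parameter values. Applied directly to several parameters, this approach has an exponent that grows with their number. We know of no earlier polynomial algorithm for MAD with interval weights.

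In this paper, we consider a model that contains all of these as special cases. There are $k$ parameters that affect lengths and weights, and $q$ parameters that affect weights only. The dependence is linear, and each parameter ranges over its own interval. For rational input of size $I$ and a network of treewidth $\tau$, we solve the minmax regret MAD, variance and median problems in $I^{O(1+k\log(\tau+1))}$ time (Theorem 1). Under ETH, we prove a matching lower bound on the exponent for computing the optimal value. It holds for MAD on trees (Theorem 2), and for all three objectives when $\tau\ge2$ (Theorem 3). Thus weight parameters add nothing to the exponent, while each length parameter adds $\Theta(\log(\tau+1))$. On general or planar networks with fixed $k\ge1$, the corresponding bound is $I^{\Theta(k\log n)}$. Under ETH, this places even the classical median objective strictly between the polynomial case of [2] and the NP-hard case of [1].

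The treatment of lengths builds on work on parametric shortest paths. With one parameter, a distance has $n^{O(\log n)}$ linear pieces [16]. This is tight [8, 22], also on planar graphs [14], and polynomial bounds are known for bounded treewidth [7, 12]. Quasi-polynomial bounds for several parameters appear in [4, 14]. We need a count that covers all pairs of nodes at once and has the right dependence on both $k$ and $\tau$. We prove it as a tool and claim no priority for its special cases. Note that a large number of pieces only rules out algorithms that list the pieces, whereas Theorems 2 and 3 apply to all algorithms.

# 2 Notation and the problem

Let $N(V,E)$ be a connected undirected network with nodes $v_1,\dots,v_n$, $n\ge2$, with $m$ edges and treewidth $\tau$. We write $[i:j]=\{i,\dots,j\}$. Logarithms have base 2, and linear functions may have a constant term. The data and the derived quantities are as follows:

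- $t\in T=[0,1]^k$ is the vector of *length parameters*, and $s\in[-1,1]^q$ is the vector of *weight parameters* (other intervals are handled by rescaling);
- $l_e(t)$ is the length of edge $e$, a linear function that is positive on $T$;
- $w_i(t,s)=\bar w_i(t)+\sum_{j=1}^q\beta_{ij}s_j\ge0$ is the weight of $v_i$, where $\bar w_i$ is linear, and the total weight $W=\sum_iw_i$ is positive in every scenario $(t,s)$;
- all coefficients are rational, and $I\ge\max\{n,m,k,q\}$ is the binary length of the input;
- $D_{uv}(t)$ is the distance between nodes $u$ and $v$.

A location $x=(e,\theta)$ is the point at fraction $\theta\in[0,1]$ of an edge $e=[u,v]$. Its distance from $v_i$ is

$$d_i(x,t)=\min\{D_{v_iu}(t)+\theta l_e(t),\ D_{v_iv}(t)+(1-\theta)l_e(t)\}.\tag{1}$$

Let $M=\frac1W\sum_iw_id_i$ be the mean distance. The objective $F(x,t,s)$ is one of

$$\frac1W\sum_iw_i|d_i-M|,\qquad \frac1W\sum_iw_i(d_i-M)^2,\qquad \sum_iw_id_i .$$

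The corresponding problems MMR-MAD, MMR-VAR and MMR-MED are

$$\min_{x}R(x),\qquad R(x)=\max_{t,s}\Big(F(x,t,s)-\min_{x'}F(x',t,s)\Big).$$

All extrema are attained, by continuity and compactness. To *solve* a problem means to compute the optimal value and an optimal location as real algebraic numbers. Time is measured in bit operations. The *zero test* asks only whether the optimal value is zero, that is, whether one location is optimal in all scenarios.

The model of [3, 19] is the case $k=0$, $q=1$. Interval weights with known lengths are the case $k=0$, $q=n$, $w_i=\bar w_i+\beta_{ii}s_i$.

We use the following known facts. In (F2) and (F3), the input involves $\sigma$ polynomials of degree at most $d$, where $\sigma,d\geq 2$, with integer coefficients of at most $\beta$ bits.

- **(F1)** In a graph of treewidth at most $\tau$, every node set $U$ has a partition $Z,U_1,U_2$ with $|Z|\le\tau+1$, with $|U_1|,|U_2|\le\frac23|U|$, and with no edge between $U_1$ and $U_2$ ([11], Chapter 7).
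- **(F2)** All sign vectors that the polynomials take on $\mathbb R^r$ can be listed in $(\sigma d)^{O(r)}\beta^{O(1)}$ time ([5], Chapter 13).
- **(F3)** One block of $r$ existential quantifiers can be eliminated from a conjunction of sign conditions with two free variables in $(\sigma d)^{O(r)}\beta^{O(1)}$ time. The resulting degrees are $d^{O(r)}$ ([5], Chapter 14).
- **(F4)** For a quantifier-free formula in two variables, a cylindrical decomposition with algebraic sample points can be computed in time polynomial in the size and the degree of the formula ([5], Chapter 11).
- **(F5)** ETH implies that there is $\delta>0$ such that satisfiability of 3-CNF formulas with at most $\nu$ variables and at most $\nu$ clauses cannot be decided in $O(2^{\delta\nu})$ time [17].

Section 3 explains the ideas informally. Section 4 presents the algorithm, Sections 5 and 6 contain the lower bounds, and Section 7 concludes.

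# 3 A sketch of the ideas of the algorithm and the lower bounds

## 3.1 The algorithm.

In Phase 1, we divide $T$ into cells in which all node-to-node distances are linear. Small separators express each distance by a recursion of logarithmic depth that uses sums and minima. Sums are the danger, since they can multiply the numbers of cells. However, in dimension $k$ every cell of a long sum can be identified from only $k$ summands. We therefore carry out the induction on sums of $k$ functions, rather than on single functions.

In Phase 2, we remove the weight parameters. Suppose that we guess the mean distances from two locations and the difference of their objective values. The guess is correct exactly when the weights satisfy three linear equations. Hence it is correct in some scenario exactly when the origin belongs to a three-dimensional image of the cube $[-1,1]^q$. This is decided by polynomially many explicit inequalities that do not involve $s$.

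Only $k+5$ real variables then remain, and Phase 3 handles them by standard algebraic methods.

## 3.2 The lower bounds.

We let the digits of each parameter encode part of a truth assignment. The question is how many bits a network of size $n$ can extract from one parameter. In our tree construction, the absolute values in MAD extract about $\log n$ bits.

With cycles, shortest paths can do the reading. We construct a grid of size $2^{O(K)}$ whose shortest path displays $K^2$ bits of the parameter. Substituting this grid into its own edges increases the number of bits without increasing the treewidth, and gives $\Omega(\log\tau\log n)$ bits. From copies of the resulting network we build two networks whose terminal distances agree for all $t$ exactly when a given formula is unsatisfiable. Two or three customers then turn this comparison into a zero test.

# 4 The algorithm

## 4.1 The size of the domain partition.

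If $k=0$, then $T$ is a point and is the only cell. In this subsection and the next, let $k\ge1$.

An *envelope* is a function on $T$ that is the minimum of finitely many linear functions. The empty minimum $+\infty$ is allowed. If a linear function agrees with an envelope $f$ on a nonempty open set, the interior of the set where they agree is a *cell* of $f$. The cells are open, convex and disjoint. Let $\pi(f)$ be their number.

**Observation 1**. a) $\pi(\min\{f,g\})\le\pi(f)+\pi(g)$.
b) The cells of $f_1+\dots+f_r$ are exactly the nonempty sets $C_1\cap\dots\cap C_r$, where $C_j$ is a cell of $f_j$.

Part a) holds because each linear piece of the minimum is a piece of $f$ or of $g$. Part b) holds because a sum of concave functions is linear on an open convex set only if each summand is.

The next lemma is a form of an inequality that Weibel proved for Minkowski sums of polytopes in general orientations ([23], Corollary 2). We derive it by the lexicographic argument used for the fractional Helly theorem ([20], Section 8.1), which needs no genericity.

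**Lemma 1**. For envelopes $f_1,\dots,f_r$ with $r\ge k$,

$$\pi(f_1+\dots+f_r)\le\sum_{J\subseteq[1:r],\ |J|=k}\pi\Big(\sum_{j\in J}f_j\Big).$$

**Proof**. We may assume that all $f_j$ are finite. Choose a point in each cell of the full sum. For a cell $C$ of a summand, let $C'\subseteq C$ be the convex hull of the chosen points that lie in $C$.

Consider a cell $C_1\cap\dots\cap C_r$ of the full sum. Let $p$ be the lexicographically smallest point of the nonempty compact set $C'_1\cap\dots\cap C'_r$. The set $Y$ of points of $\mathbb R^k$ that are lexicographically smaller than $p$ is convex, and $Y,C'_1,\dots,C'_r$ have no common point. By Helly's theorem, some $k+1$ of these sets have no common point. One of them is $Y$, since all the others contain $p$. So there is a set $J$ of $k$ indices such that $p$ is the lexicographically smallest point of $\bigcap_{j\in J}C'_j$.

The set $J$ and the cell $\bigcap_{j\in J}C_j$ of the partial sum determine the cells $C_j$, $j\in J$. They therefore determine $p$, and hence the original cell, which contains $p$. $\square$

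Let $\Delta=\sum_{u,v\in V}D_{uv}$. By Observation 1, all distances are linear in each cell of $\Delta$.

**Lemma 2**. $\pi(\Delta)=n^{O(k\log(\tau+1))}$.

**Proof**. Put $a=2(\tau+2)^2$. Let $\mathcal F_0$ consist of the linear functions and $+\infty$. Let $\mathcal F_h$ consist of the minima of at most $a$ terms, each term being a sum of three members of $\mathcal F_{h-1}$. Since all classes contain $0$, we have $\mathcal F_{h-1}\subseteq\mathcal F_h$.

Let $\Pi_h$ be the largest number of cells of a sum of $k$ members of $\mathcal F_h$. By distributivity, such a sum is a minimum of at most $a^k$ sums of $3k$ members of $\mathcal F_{h-1}$. Observation 1 and Lemma 1 give $\Pi_h\le a^k\binom{3k}{k}\Pi_{h-1}$. Since $\Pi_0=1$,

$$\Pi_h\le(8a)^{kh}.\tag{2}$$

We now show that every distance belongs to $\mathcal F_h$ with $h=O(\log n)$. For $U\subseteq V$, $j\ge0$ and $u,v\in V$, define $f^{uv}_{U,j}$ as follows. If $U=\emptyset$ or $j=0$, it is $0$ for $u=v$, the edge length for adjacent $u,v$, and $+\infty$ in the remaining case. Otherwise, take a partition $Z,U_1,U_2$ of $U$ from (F1), and set

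$$f^{uv}_{U,j}=\min\left\{f^{uu'}_{U,j-1}+f^{u'v'}_{U_i,j}+f^{v'v}_{U,j-1}:\ u'\in Z\cup\{u\},\ v'\in Z\cup\{v\},\ i\in\{1,2\}\right\}.\tag{3}$$

This function is a minimum of lengths of $u$–$v$ walks, so it is at least $D_{uv}$.

We claim that it is at most the length of any $u$–$v$ path that has at most $2^j$ edges and all inner nodes in $U$. We use induction on $|U|+j$. The base cases are clear, and for a path without edges we take $u'=v'=u$. Otherwise, take a middle edge of the path and extend it in both directions until a node of $Z$ or an end of the path is reached. Call the resulting ends $u'$ and $v'$. The inner nodes of this subpath form a connected subset of $U\setminus Z$, so they lie in one set $U_i$. The two remaining subpaths have at most $2^{j-1}$ edges each. Applying the induction hypothesis to the three subpaths proves the claim.

Thus $D_{uv}=f^{uv}_{V,\lceil\log n\rceil}$. The minimum in (3) has at most $a$ terms. Each recursive step either decreases $j$ or multiplies $|U|$ by at most $2/3$, so the depth is $h=O(\log n)$.

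Finally, Lemma 1 gives $\pi(\Delta)\le n^{2k}\Pi_h$ (add zero summands if $n^2<k$). The lemma follows from (2). $\square$

## 4.2 Phase 1: Obtaining the partition.

Represent a cell $C$ of $\Delta$ by the linear functions $g_{uv}$ that equal $D_{uv}$ on $C$. Each is the length of a path, so it has polynomial size and satisfies $g_{uv}\ge D_{uv}$ on $T$. By the optimality conditions for shortest paths, the closure $\bar C$ is the set of $t\in T$ such that

$$g_{uv}(t)\le g_{uv'}(t)+l_{[v',v]}(t)\quad\text{for all }u\text{ and all adjacent }v',v.\tag{4}$$

The closed cells are the projections of the facets of the graph of a concave function. Hence they subdivide $T$ face to face, and their adjacency graph is connected.

For each facet of $\bar C$ that is not on the boundary of $T$, linear programming gives a relatively interior point $p$ and an outward normal $\eta$. Run a shortest path algorithm at the point $p+\varepsilon\eta+\varepsilon^2\mathbf e_1+\dots+\varepsilon^{k+1}\mathbf e_k$, where the $\mathbf e_j$ are unit vectors and $\varepsilon>0$ is infinitesimal. This means that lengths are compared lexicographically. The result is the representation of the neighboring cell. A first cell is obtained in the same way from the center of $T$.

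A graph search therefore lists all cells in $\pi(\Delta)I^{O(1)}$ time. No tree decomposition has to be computed.

## 4.3 Phase 2: Eliminating the weight parameters.

A Minkowski sum of segments in fixed dimension has a polynomial description (see, e.g., [15]). We need one that remains valid when the segments degenerate.

**Lemma 3**. Let $p_0,\dots,p_q\in\mathbb R^3$. Let $\Lambda$ be the set of cross products of ordered pairs of vectors from $\{p_1,\dots,p_q,\mathbf e_1,\mathbf e_2,\mathbf e_3\}$. Then $p_0+\sum_js_jp_j=0$ for some $s\in[-1,1]^q$ if and only if

$$\lambda\cdot p_0\le\sum_{j=1}^q|\lambda\cdot p_j|\quad\text{for all }\lambda\in\Lambda.\tag{5}$$

**Proof**. By the separation theorem, such an $s$ exists if and only if the inequality holds for all $\lambda\in\mathbb R^3$. The coordinate planes and the planes orthogonal to the nonzero vectors among $p_1,\dots,p_q$ divide $\mathbb R^3$ into pointed cones. Both sides of the inequality are linear on each cone, so it suffices to test the extreme rays. Each extreme ray lies on two distinct planes, and is therefore generated by a member of $\Lambda$. $\square$

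Fix $t$ and two locations $x,x'$, and write $d_i=d_i(x,t)$, $d'_i=d_i(x',t)$. Let $\phi(y)=|y|$ for MAD and $\phi(y)=y^2$ for the variance. For real numbers $\mu,\mu',\rho$, define

$$z_i=\big(d_i-\mu,\ \ d'_i-\mu',\ \ \phi(d_i-\mu)-\phi(d'_i-\mu')-\rho\big)\in\mathbb R^3 .$$

Since $W>0$, the equation $\sum_iw_i(t,s)z_i=0$ holds exactly when $\mu$ and $\mu'$ are the mean distances from $x$ and $x'$, and $\rho=F(x,t,s)-F(x',t,s)$. Its left side is $p_0+\sum_js_jp_j$, where

$$p_0=\sum_i\bar w_i(t)z_i,\qquad p_j=\sum_i\beta_{ij}z_i,\quad j\in[1:q].\tag{6}$$

Lemma 3 now gives the following.

**Observation 2**. For MAD and the variance, $\rho=F(x,t,s)-F(x',t,s)$ for some $s$ if and only if there are $\mu,\mu'$ for which the vectors (6) satisfy (5).

For the median, the difference is linear in $s$, and (5) is replaced by

$$\Big|\rho-\sum_i\bar w_i(t)(d_i-d'_i)\Big|\le\sum_j\Big|\sum_i\beta_{ij}(d_i-d'_i)\Big|.\tag{7}$$

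## 4.4 Phase 3: Solving the problem.

Fix an edge $e$, and let $x=(e,\theta)$. By Observation 2, $R(x)>r$ if and only if there are a cell $C$ and an edge $e'$ such that, with $x'=(e',\theta')$,

$$\exists\,t,\theta',\mu,\mu',\rho:\quad t\in\bar C,\quad 0\le\theta'\le1,\quad\rho>r,\quad\text{and (5) holds}.\tag{8}$$

For the median, we use (7) in place of (5).

Fix $C$ and $e'$, and substitute $g_{uv}$ for $D_{uv}$ in (1). The only non-polynomial operations in (8) then occur in at most three nested stages:

1. the $2n$ minima (1);
2. for MAD, the $2n$ absolute values $|d_i-\mu|$ and $|d'_i-\mu'|$;
3. the $O((q+1)^3)$ absolute values displayed in (5) or (7).

Once the earlier stages are resolved, a stage is resolved by the signs of $I^{O(1)}$ polynomials in the $k+5$ variables $t,\theta,\theta',\mu,\mu',\rho$. Their degrees are bounded by an absolute constant, and their coefficients have polynomial size.

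Branch over the sign vectors given by (F2) at each stage. This expresses (8) as a disjunction of $I^{O(k+1)}$ existentially quantified conjunctions. Each consists of $I^{O(1)}$ polynomial conditions of bounded degree, including the sign conditions of its branch. By (F3), we eliminate the quantifiers from all of them in $I^{O(k+1)}$ time.

Take the disjunction over all $C$ and $e'$, negate it, and add the condition $0\le\theta\le1$. The result is a formula of size $\pi(\Delta)I^{O(k+1)}$ and degree $2^{O(k+1)}$ that describes

$$\{(\theta,r):\ 0\le\theta\le1,\ r\ge R(e,\theta)\}.$$

A cylindrical decomposition over the $r$-axis, obtained from (F4), gives a point of this set with the smallest $r$. We choose the best such point over all edges $e$. With Lemma 2, this proves the main result of the section.

**Theorem 1.** MMR-MAD, MMR-VAR and MMR-MED can be solved in time

$$n^{O(k\log(\tau+1))}I^{O(k+1)}\le I^{O(1+k\log(\tau+1))},$$

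where the hidden constants are absolute. In particular, for any number of weight parameters, the problems are:

a) polynomial on all networks if the edge lengths are known;

b) polynomial for fixed $k$ and bounded treewidth;

c) solvable in $I^{O(k\log n)}$ time on all networks if $k\ge1$.

# 5 A lower bound for the tree case

From now on, $q=0$ and the weights are constant. The number $k\geq1$ is fixed, and polynomial factors may depend on it. Let $\varphi$ be a 3-CNF formula with at most $\nu$ variables and at most $\nu$ clauses.

The first step is to compare two sums of absolute values. Parameterized hardness for such comparisons was proved in [13]; we give a short argument for the form that we need.

**Lemma 4**. In $2^{4\nu/k}\mathrm{poly}(\nu)$ time, one can construct linear functions $g_j,g'_j$, $j\in[1:r]$, such that

$$\Psi(t)=\sum_j|g_j(t)|-\sum_j|g'_j(t)|$$

takes both signs on $T$ if $\varphi$ is satisfiable, and is positive on $T$ otherwise.

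**Proof**. The standard reduction to Subset Sum ([10], Section 34.5) produces at most $4\nu$ positive integers and a positive integer target $S$, all with $O(\nu)$ bits. Split the integers into $k$ groups of nearly equal size. Let $A_i$ be the set of subset sums of group $i$, including $0$, and let $y_i=t_i\max A_i$. Define

$$\Psi(t)=\sum_{i=1}^k\mathrm{dist}(y_i,A_i)+\Big|\sum_{i=1}^ky_i-S\Big|-\frac12 .$$

Then $\Psi(0)>0$. A subset with sum $S$ gives a point where $\Psi=-\frac12$. If there is no such subset, integrality and the triangle inequality give $\Psi\ge\frac12$ everywhere.

It remains to put $\Psi$ into the required form. For $A=\{a_1<\dots<a_h\}$,

$$\mathrm{dist}(y,A)=\sum_{j=1}^h|y-a_j|-\sum_{j=1}^{h-1}\Big|y-\frac{a_j+a_{j+1}}2\Big|-\frac{a_h-a_1}2,$$

because the two sides agree for $y\le a_1$ and have the same changes of slope. A subtracted constant is the absolute value of a constant function. Zero functions make the two lists equally long. $\square$

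By padding and scaling, assume that $r\ge3$ and that $|g_j|,|g'_j|\le\frac12$ on $T$. Construct a tree as follows.

- Its spine is the segment $[-2,2]$, with nodes at $-2,0,2$ of weights $0,8r,0$.
- For each $j$, four leaves of weight 1 are attached to the node $2$ by edges of lengths $1+g_j(t)$, $1-g_j(t)$, $1$ and $1$.
- Leaves are attached to the node $-2$ in the same way, using $g'_j$.

Thus $W=16r$.

**Lemma 5**. On this tree, the optimal value of MMR-MAD is zero if and only if $\Psi$ does not take both signs.

**Proof**. At a spine point $z\in[0,2]$, the mean distance is $M=(3+z)/2$. The deviations from $M$ are as follows. The central node has deviation $(z-3)/2$. The left leaves have positive deviations with average $(3+z)/2$. The right leaves with index $j$ have deviations $\frac32(1-z)\pm g_j$ and, twice, $\frac32(1-z)$. Hence

$$F(z,t)=\frac{9-z}8+\frac3{16}|1-z|+\frac1{8r}\sum_j\max\Big\{\frac32|1-z|,\ |g_j(t)|\Big\}.$$

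Since $\frac3{16}>\frac18$, the unique minimizer on $[0,2]$ is $z=1$. We have

$$F(1,t)=1+\frac1{8r}\sum_j|g_j(t)|\le\frac{17}{16},\qquad F(2,t)=\frac54 .$$

Suppose that the facility moves from the node $2$ into a leaf edge. Up to a common shift, which does not affect MAD, only one customer's distance changes, and it changes by at most 3. So $F$ changes by at most $2\cdot3/W\le\frac18$, and remains at least $\frac98$. Such points are never optimal.

The left half is symmetric. Thus only the points $1$ and $-1$ can be optimal in a scenario, and $F(1,t)-F(-1,t)=\Psi(t)/(8r)$. The lemma follows. $\square$

**Theorem 2.** Under ETH, there is $\gamma>0$ such that for every fixed $k\ge1/\gamma$, the zero test for MMR-MAD on trees with $k$ length parameters and constant weights cannot be performed in $O(I^{\gamma k})$ time.

**Proof**. The tree has size $2^{4\nu/k}\mathrm{poly}(\nu)$, and $1/k\le\gamma$. By Lemmas 4 and 5, such an algorithm would decide satisfiability in $2^{4\gamma\nu}\mathrm{poly}(\nu)$ time. For $\gamma<\delta/4$, this contradicts (F5). $\square$

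# 6 Lower bounds for the case of a network with cycles

A *layered graph* has its nodes partitioned into layers, with edges only between consecutive layers. The first layer consists of the source and the last consists of the sink. A *route* is a source–sink path that visits each layer once.

A function on routes is *additive* if it is the sum of integer values assigned to the edges. Integer constants are additive, since they can be assigned to the edges that leave the source. A *mark* is an additive function whose value on every route is 0 or 1. For now, edge costs may be negative and only routes are compared.

Fix $K\ge1$, and put $b=2^K$ and $B=2b$. For a string $u=(u_1,\dots,u_h)$ of digits from $[0:b-1]$, define

$$\alpha(u)=\sum_{g=1}^hu_gB^{-g},\qquad J_u=\Big[\alpha(u),\ \alpha(u)+\tfrac12B^{-h}\Big].$$

Since $b-\frac12\le B/2$, appending a digit gives a subinterval. Thus $J_u\subseteq J_{u'}\subseteq[0,\frac12]$ whenever $u'$ is a prefix of $u$.

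## 6.1 A grid that reads $K$ digits.

Let $L=(b-1)^2$. The graph $\Gamma$ has the nodes $(a,z)$, $0\le z\le a\le L$, and a sink adjacent to all nodes $(L,z)$. Its source is $(0,0)$, and we call $z$ the *height* of $(a,z)$. For $a<L$, a *flat* edge joins $(a,z)$ to $(a+1,z)$, and a *rising* edge joins it to $(a+1,z+1)$. The graph has $(L+1)^2\le2^{4K}$ edges.

Divide the first $L$ steps of a route into $b-1$ consecutive blocks of $b-1$ steps. The *level* of block $i\in[1:b-1]$ is the number $h\in[1:K]$ such that $i/2^{h-1}$ is an odd integer. So the levels form the sequence $1,2,1,3,1,2,1,\dots$

Let $\xi_{ij}$ be 1 if step $j$ of block $i$ rises, and 0 otherwise. Let $r_i=\sum_j\xi_{ij}$, and let $z_i=\sum_{i'<i}r_{i'}$ be the height at the start of block $i$. Each $\xi_{ij}$ is a mark. The function

$$Q_i=z_ir_i+\binom{r_i}2$$

is additive: assign to each rising edge of block $i$ the height at which it starts.

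For a string $u$ of $K$ digits, let $P_u$ be the route that rises in exactly the first $u_h$ steps of every block of level $h$. To make it the cheapest route, we need products of digits. We obtain them by subtracting height-dependent costs on the two sides of a block. This device comes from the constructions in [14, 22].

**Lemma 6**. There are linear edge costs $c_e(y)$ on $\Gamma$, with integer coefficients of $O(K^3)$ bits, such that for every $u\in[0:b-1]^K$ and $y\in J_u$, every route other than $P_u$ costs at least 1 more than $P_u$.

**Proof**. For $h\in[1:K]$, define the route cost

$$C_h=\sum_{i\text{ of level }h}\left[\sum_{j=1}^{b-1}(4j-1-4B^hy)\,\xi_{ij}+4\sum_{g<h}B^{h-g}\big(Q_{i+2^{g-1}}-Q_{i-2^{g-1}}\big)\right].$$

It is a sum of edge costs that are linear in $y$.

Fix $u$ and $y\in J_u$, and consider the routes that make the same steps as $P_u$ in all blocks of level less than $h$. Let $i$ have level $h$, and let $g<h$. The blocks $i\pm2^{g-1}$ exist and have level $g$. All blocks between them, except $i$, have level less than $g$. Therefore, on the routes considered,

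$$Q_{i+2^{g-1}}-Q_{i-2^{g-1}}=u_g\big(z_{i+2^{g-1}}-z_{i-2^{g-1}}\big)=u_gr_i+\text{a constant depending only on }u .$$

Consequently, on these routes and up to a constant,

$$C_h=\sum_{i\text{ of level }h}\ \sum_j(4j-1-4y_h)\,\xi_{ij},\qquad y_h=B^h\Big(y-\sum_{g<h}u_gB^{-g}\Big).\tag{9}$$

Since $y\in J_{(u_1,\dots,u_h)}$, we have $u_h\le y_h\le u_h+\frac12$. The coefficient of $\xi_{ij}$ in (9) is thus at most $-1$ for $j\le u_h$, and at least $1$ for $j>u_h$.

Now let $P\ne P_u$, and let $h$ be the lowest level at which their steps differ. By (9), the two routes have equal values of $C_g$ for all $g<h$, and $C_h(P)\ge C_h(P_u)+1$.

Choose an integer $A=2^{O(K^2)}$ that bounds every $|C_g|$ for all routes and all $y\in[0,1]$. Use the total cost $\sum_g(2A+1)^{K-g}C_g$. The cost of $P$ exceeds that of $P_u$ by at least

$$(2A+1)^{K-h}-2A\sum_{g>h}(2A+1)^{K-g}=1.\qquad\square$$

## 6.2 Reading more digits with the same treewidth.

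Let $G_1=\Gamma$. Obtain $G_{p+1}$ by replacing every edge of $\Gamma$ with a copy of $G_p$. The graph $G_p$ is layered and has at most $2^{4Kp}$ edges.

**Lemma 7**. On $G_p$ there are linear edge costs, with integer coefficients of $\mathrm{poly}(p,K)$ bits, and marks $\chi_{hj}$, $h\in[1:pK]$, $j\in[1:b-1]$, with the following property. For every string $u$ of $pK$ digits there is a route $P_u$ such that:

a) $\chi_{hj}(P_u)=1$ if and only if $j\le u_h$;

b) for $y\in J_u$, every other route costs at least 1 more than $P_u$.

**Proof**. For $p=1$, use Lemma 6 and $\chi_{hj}=\xi_{2^{h-1},j}$.

Suppose that the lemma holds for $G_p$, with route cost $c'(P,y)$. Define $\hat\alpha(P)=\sum_{h,j}B^{-h}\chi_{hj}(P)$, which lies in $[0,1]$. Then $B^{pK}\hat\alpha$ is additive, and $\hat\alpha(P_{u'})=\alpha(u')$ for every string $u'$ of $pK$ digits.

In the copy of $G_p$ that replaces the edge $e$ of $\Gamma$, give a route $P$ the cost

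$$\Theta\,c'(P,y)+c_e\big(B^{pK}(y-\hat\alpha(P))\big),\qquad\Theta=1+2\max\{|c_{e'}(y')|:\ e'\in\Gamma,\ |y'|\le B^{pK}\}.\tag{10}$$

Since $c_e$ is linear, this is again a sum of edge costs that are linear in $y$ and have integer coefficients. The bit length of the coefficients increases by $O(pK^2+K^3)$.

Write $u=(u',u'')$, where $u''$ consists of the last $K$ digits, and let $y\in J_u$. Then $y\in J_{u'}$, and $y''=B^{pK}(y-\alpha(u'))\in J_{u''}$. By the choice of $\Theta$, the route $P_{u'}$ is the cheapest in every copy, with margin at least 1. In the copy for $e$, it costs $\Theta c'(P_{u'},y)+c_e(y'')$.

The first term is the same for all $e$, and all routes of $\Gamma$ have the same number of edges. By Lemma 6, the cheapest route of $G_{p+1}$ follows $P_{u''}$ in $\Gamma$ and uses $P_{u'}$ inside each copy. Its margin is at least 1. We take this route as $P_u$.

The marks for the first $pK$ digits are the old marks, evaluated in the first copy that a route traverses. The marks for the last $K$ digits are those of the underlying route of $\Gamma$. Both kinds are additive and satisfy a). $\square$

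Let $\tau\ge2$. Call a graph with a source and a sink *admissible* if, after adding an edge between them, it is planar and has treewidth at most $\tau$. Gluing two graphs along an edge preserves planarity and does not increase the larger of their treewidths. So admissibility is preserved by substituting admissible graphs for edges, and by series and parallel composition.

The graph $\Gamma$ is a triangular part of a square grid with an added sink, and both terminals lie on its outer face. It is connected, so it has at most $2^{4K}+1$ nodes. It is therefore admissible when $2^{4K}\le\tau$. For $K=1$ it is a 4-cycle, which is admissible already for $\tau=2$. This gives the following.

**Observation 3**. For $\tau\ge2$ and $K=\max\{1,\lfloor\frac14\log\tau\rfloor\}$, every $G_p$ is admissible, and $K\ge\frac18\log(\tau+1)$.

## 6.3 Encoding the formula.

**Lemma 8**. One can construct networks $H_0,H_1$, each obtained from copies of some $G_p$ by series and parallel composition, with positive linear lengths on $T$, whose source–sink distances $f_0,f_1$ satisfy:

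a) if $\varphi$ is unsatisfiable, then $f_0=f_1$ on $T$;

b) if $\varphi$ is satisfiable, then $f_0-f_1$ takes both signs on $T$.

Their encoding length is at most $\bar I=2^{4\nu/(kK)+7K}\mathrm{poly}(\nu,K)$, and the construction takes $\bar I^{O(1)}$ time.

**Proof**. Let $p=\lceil(\nu+1)/(kK^2)\rceil$. Let $G$ consist of $k$ copies of $G_p$ in series, where copy $i$ uses $y=t_i$. Let $f(t)$ be the cost of a cheapest route of $G$.

The graph $G$ has marks for $kpK$ digits, and each digit has $K$ binary positions. Assign distinct positions to the variables of $\varphi$ and to one new variable $X$. Call a route *regular* if for every digit $h$ the sequence $\chi_{h1},\dots,\chi_{h,b-1}$ is nonincreasing. A regular route spells the value $\sum_j\chi_{hj}$ for each digit, and hence spells a truth assignment. By Lemma 7, every assignment is spelled by a regular route that, for some $t\in T$, is the cheapest route with margin at least 1.

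For $i\in\{0,1\}$, let $\varphi_i$ be $\varphi$ with the additional clause $X=i$. A *pattern* prescribes the values of some marks. List the following patterns for $\varphi_i$:

- $\chi_{hj}=0$ and $\chi_{h,j+1}=1$, for every digit $h$ and every $j\in[1:b-2]$;
- for every clause of $\varphi_i$, and every falsifying choice of values for the at most three digits that hold its variables, the values of the marks that spell this choice.

There are at most $kpKb+(\nu+1)b^3$ patterns. A route matches none of them if and only if it is regular and its assignment satisfies $\varphi_i$.

For each pattern, take a copy of $G$ and add to the cost of a route the number of marks in which it disagrees with the pattern. This penalty is a sum of terms $\chi$ and $1-\chi$, so it is additive. Let $H_i$ be the parallel composition of these copies, and let $f_i$ be its cheapest route cost. Then $f_i(t)\ge f(t)$, with equality exactly when some cheapest route of $G$ matches a pattern for $\varphi_i$.

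If $\varphi$ is unsatisfiable, every route matches a pattern in each list, so $f_0=f_1=f$. Suppose that $\varphi$ is satisfiable, and let $i\in\{0,1\}$. Choose $t$ at which the cheapest route has margin at least 1 and spells an assignment satisfying $\varphi_i$. This assignment falsifies $\varphi_{1-i}$. Hence

$$f_i(t)\ge f(t)+1,\qquad f_{1-i}(t)=f(t).\tag{11}$$

Finally, add one large integer to all edge costs of $G$, $H_0$ and $H_1$. Let it exceed twice the sum, over all their edges, of the largest absolute cost on $T$. All costs become positive, and we use them as lengths. A source–sink path that is not a route has more edges than a route, so it is now longer than every route. All routes of the three graphs have the same number of edges. Thus $f,f_0,f_1$ increase by the same constant and become distances.

The size bound follows from $b^3=2^{3K}$ and $4Kp\le4(\nu+1)/(kK)+4K$. All costs are given by the explicit formulas above. $\square$

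## 6.4 The location instances.

All nodes have weight zero except the customers specified below, which have weight 1.

*MAD and the variance.* Take a new node $o$, and join it to the sources of $H_0$ and $H_1$ by edges of length 1. The customers are the sink $a_0$ of $H_0$ and the sink $a_1$ of $H_1$.

With two customers, MAD is half the absolute difference of their distances from the facility, and the variance is the square of MAD. Both vanish at the midpoint of a shortest $a_0$–$a_1$ path. So the optimal points of a scenario are those equidistant from $a_0$ and $a_1$. The node $o$ is equidistant exactly when $f_0(t)=f_1(t)$.

In that case no other point is equidistant. Indeed, for $x\ne o$ on the side of $a_0$,

$$d(x,a_1)=d(x,o)+d(o,a_1)=d(x,o)+d(o,a_0)>d(x,a_0),$$

since a walk from $x$ through $o$ to $a_0$ repeats part of the unit edge. The other side is symmetric.

If $\varphi$ is unsatisfiable, then $R(o)=0$. If it is satisfiable, then $f_0-f_1$ changes sign, so it vanishes at some $t\in T$. At this $t$ every point other than $o$ has positive regret, and $o$ has positive regret wherever $f_0\ne f_1$. So the optimal value is positive.

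*The median.* Let $o_0,o_1$ be the sources of $H_0,H_1$, and identify the two sinks into a customer $a_3$. Join two further customers $a_1,a_2$ to both $o_0$ and $o_1$ by edges of length 1.

The distances between the customers are $2$, $1+\min\{f_0,f_1\}$ and $1+\min\{f_0,f_1\}$. The objective is at least half their sum, that is, at least $2+\min\{f_0,f_1\}$. Equality holds only at points that lie on a shortest path for each of the three pairs.

The pair $a_1,a_2$ confines such a point to the four unit edges. A point of $[a_1,o_i]$ other than $o_i$ is farther than 1 from $a_2$ and farther than $\min\{f_0,f_1\}$ from $a_3$, so it is excluded. The edges $[a_2,o_i]$ are symmetric. Finally, $o_i$ attains the bound exactly when $f_i\le f_{1-i}$. So the optimal points of a scenario are the nodes $o_i$ with $f_i(t)\le f_{1-i}(t)$. By Lemma 8, the optimal value is zero exactly when $\varphi$ is unsatisfiable.

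Both networks are planar, and they have treewidth at most $\tau$ whenever $G_p$ is admissible. We can now state the result of this section.

**Theorem 3.** Under ETH, there is $\gamma>0$ with the following properties. Consider the zero test for any one of MMR-MAD, MMR-VAR and MMR-MED, on planar networks with a fixed number $k\ge1$ of length parameters, at most three nodes of weight 1, and all other weights zero.

a) For every fixed $\tau\ge2$ with $\gamma k\log(\tau+1)\ge1$, the test cannot be performed in $O(I^{\gamma k\log(\tau+1)})$ time on networks of treewidth at most $\tau$.

b) With no bound on the treewidth, the test cannot be performed in $O(I^{\gamma k\log n})$ time.

**Proof**. a) Choose $K$ as in Observation 3. Then $\bar I\le2^{32\nu/(k\log(\tau+1))}\mathrm{poly}(\nu)\le2^{32\gamma\nu}\mathrm{poly}(\nu)$. The assumed algorithm would run in $2^{32\gamma\nu}\mathrm{poly}(\nu)$ time. Including the construction, satisfiability would be decided in $2^{O(\gamma\nu)}\mathrm{poly}(\nu)$ time, with an absolute hidden constant. For small $\gamma$, this contradicts (F5).

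b) Choose $K=\lceil\sqrt{\nu/k}\,\rceil$. For large $\nu$, we have $\log n\le\log I\le12\sqrt{\nu/k}$. The construction takes $2^{o(\nu)}$ time, and the assumed algorithm would take $O(2^{144\gamma\nu})$ time. For $\gamma<\delta/144$, this contradicts (F5). $\square$

The conditions $k\ge1/\gamma$ in Theorem 2 and $\gamma k\log(\tau+1)\ge1$ in Theorem 3 only exclude exponents below 1. Since the theorems concern the zero test, they also apply to approximating the optimal value within any multiplicative factor.

**Remark.** The bounds of Theorem 3 also hold for algorithms that return only an optimal location. To see this, use $G$ in place of $H_1$, and recall that $f_0\ge f$.

For MAD and the variance, $o$ is the unique optimal location if $\varphi$ is unsatisfiable. Otherwise $\max_t(f_0-f)>0$. Moving from $o$ by a small $\varepsilon$ towards $a_0$ replaces this maximum by the smaller value $\max_t|f_0-f-2\varepsilon|$, so $o$ is not optimal.

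For the median, also add $\frac14$ to the edges that leave the source of $G$. If $\varphi$ is unsatisfiable, $o_0$ is the unique optimal location. Otherwise (11) gives $R(o_0)\ge\frac34$, while $R(o_1)\le\frac14$.

# 7 Conclusion

We have determined the complexity of the minmax regret MAD problem with data that are linear in interval parameters, up to a constant factor in the exponent and assuming ETH for the lower bounds. With $k$ length parameters and treewidth $\tau$, the exponent is $\Theta(1+k\log(\tau+1))$, whatever the number of weight parameters. The same holds for the variance and the median when $\tau\ge2$.

So the single weight parameter of [3, 19] is not needed for polynomial solvability, and independent interval weights can be used. In contrast, under ETH a single length parameter already excludes polynomial algorithms on planar networks. Under the same hypothesis it does not make the problem NP-hard, since Theorem 1 would then give a quasi-polynomial algorithm for satisfiability.

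Our algorithm relies on general quantifier elimination, and the constants in its exponent are large. For $k=0$ and $q=1$, the method of [3] is faster. A low-degree algorithm for MAD with interval weights remains to be found.
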